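\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Tracy--Widom method for J\'anossy densities of quaternion kernels of Widom type and joint distributions of consecutive GOE and GSE eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The J\'anossy density gives the probability of finding particles at $k$ prescribed loci and no others in a set $I$. Nishigaki showed that for determinantal processes it can be computed by the Tracy--Widom method whenever the kernel satisfies Tracy and Widom's criteria. We extend this result to the orthogonal and symplectic classes. We consider quaternion kernels of Widom type, which are built from a scalar Tracy--Widom kernel and a finite-rank term of a specified form. They include the finite-$N$ kernels of semiclassical weights treated by Widom and the $\beta=1,4$ sine, Airy and Bessel kernels. This class is shown to be stable under conditioning. Its J\'anossy densities are governed by the unconditioned scalar Tracy--Widom system together with an explicit \emph{linear} system, whose form is the same for all kernels and for $\beta=1,4$. This holds for every $k$ and every finite union $I$ of compact intervals inside an interval where the scalar connection is regular, provided that the scalar Fredholm determinant is nonzero. For one interval in the bulk or at a soft or hard edge we solve the linear system. In particular we obtain the joint distribution of any number of consecutive bulk spacings of the GOE and the GSE in terms of the sine-kernel resolvent.
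\end{abstract}

\section{Introduction}

Since the work of Gaudin, Mehta and Dyson, the local statistics of random matrices have been written as Fredholm determinants for $\beta=2$ and as Fredholm Pfaffians for $\beta=1,4$ \cite{Mehta,Forrester}. Tracy and Widom \cite{TW94} derived a closed system of differential equations for the determinant of every kernel $(\varphi(x)\psi(y)-\psi(x)\varphi(y))/(x-y)$ whose components solve a traceless linear system with rational coefficients. Nishigaki \cite[Theorem 1]{N21} proved that these criteria survive conditioning on the positions of finitely many particles. The method therefore also yields J\'anossy densities and joint distributions of ordered eigenvalues. It has since given the distribution of the ratio of consecutive spacings of the GUE \cite{N24} and its hard-edge analogue \cite{N26}. Claeys and Glesner \cite{CG} showed that integrable kernels of any rank stay integrable under conditioning, and Claeys, Glesner, Ruzza and Tarricone \cite{CGRT} identified the J\'anossy densities of thinned Airy processes with Darboux transformations.

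All these results concern determinantal processes. For $\beta=1,4$ the J\'anossy density is known to be a Fredholm Pfaffian \cite{Rains,Soshnikov,FKN}, and it has been evaluated by numerical quadrature \cite{FKN,EJS,N26}. An extension of the differential equations to these classes was judged unpromising in Ref.~\cite[Sect.~5]{N21}.

The closest analytic results are about gap probabilities. For the Gaussian ensembles, Tracy and Widom \cite{TW96} reduced these to finite determinants of integrals of the $\beta=2$ resolvent, and found differential equations for the integrals in the case of one interval. Dieng \cite{Dieng} extended their soft-edge formulas to the individual distribution of each eigenvalue. Bothner and Jaconelli \cite{BJ} related Fredholm Pfaffians with special types of main kernel to Riemann--Hilbert problems. Mays, Ponsaing and Schehr \cite{MPS} rederived the largest-eigenvalue laws from skew-orthogonal polynomials, with joint statistics as a further goal. For the spacing ratio of the GOE and the GSE one commonly relies on a $3\times3$ surmise and on simulations \cite{Atas}; see also Ref.~\cite{Buijsman}.

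The purpose of this article is to carry the theorem of Ref.~\cite{N21}, and the differential equations that follow from it, over to $\beta=1,4$. We take as criteria the structure that Widom \cite{Widom} found in ensembles with semiclassical weights, and we show that conditioning preserves them (Theorem~\ref{inherit}). This alone is not enough, because Ref.~\cite{TW94} supplies no equations for quaternion kernels. Our main result (Theorem~\ref{main}) supplies them, for compact intervals in a region where the connection is regular, and wherever the scalar determinant is nonzero. The only nonlinear equations needed are those of the $\beta=2$ gap probability. Both the conditioned particles and the change of $\beta$ enter through linear equations.

As an example, let $R$ be the resolvent of the sine kernel on $(a,b)$, let $R_\pm(x)=R(x,b)\pm R(x,a)$, and let $E_1$ be the bulk GOE gap probability of $(a,b)$. We shall find that the joint density of two consecutive GOE spacings $t-a$ and $b-t$ is
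\begin{equation}
P^{\rm GOE}(t-a,b-t)=\tfrac14E_1\,\bigl[R_+(b)R_-'(t)-R_+(t)R_-'(b)\bigr].
\label{PGOE}
\end{equation}
To our knowledge this formula is new.

The article is arranged as follows. In Sect.~2 we write the J\'anossy densities for $\beta=1,4$ as averages of one anticommuting field. In Sect.~3 we state the criteria, prove their inheritance and derive the closed system. In Sect.~4 we solve its linear part for the sine, Airy and Bessel kernels. Section~5 discusses the scope of the method. We abbreviate Tracy--Widom as TW.

\section{J\'anossy density for quaternion kernels}

Let $X\subset\mathbb R$ be an open interval, let $H(x,y)=-H(y,x)$ be smooth on $X^2$, and put $\eps(x)=\frac12\operatorname{sgn}x$. The correlation functions of orthogonal and symplectic ensembles have the form $\rho_k(x_1,\dots,x_k)=\Pf[\K_\beta(x_i,x_j)]_{i,j=1}^k$, where \cite{Mehta,Forrester}
\begin{equation}
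\K_1(x,y)=\begin{bmatrix}H+\eps(x-y)&\partial_yH\\ \partial_xH&\partial_x\partial_yH\end{bmatrix},
\qquad
\K_4(x,y)=\frac12\begin{bmatrix}H&\partial_yH\\ \partial_xH&\partial_x\partial_yH\end{bmatrix}.
\label{Kbeta}
\end{equation}

Fix \emph{marked points} $a_1<\dots<a_n$ in $X$. Let $\sigma$ be a step function that is constant between them and equals $1$ outside $[a_1,a_n]$. The \emph{loci} $t_1<\dots<t_k$ are some of the marked points at which $\sigma$ does not jump. We study
\begin{equation}
J_k(t;\sigma)=\sum_{p\ge0}\frac1{p!}\int_{X^p}\rho_{k+p}(t_1,\dots,t_k,x_1,\dots,x_p)\prod_{i=1}^p(\sigma(x_i)-1)\,dx_i .
\label{J}
\end{equation}
For $\sigma=1-1_I$ this is the J\'anossy density $J_k(t;I)$. For $\sigma=1-z1_I$, applying $(-\partial_z)^p/p!$ at $z=1$ gives the density $J_{k,p}$ with exactly $p$ further particles in $I$. We set
\begin{equation}
\lambda=\begin{cases}1-\sigma^2&(\beta=1),\\ 1-\sigma&(\beta=4),\end{cases}
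\qquad
\begin{aligned}
\delta_j&=\sigma(a_j+0)-\sigma(a_j-0),\\
\kappa_j&=\lambda(a_j+0)-\lambda(a_j-0).
\end{aligned}
\end{equation}

As is customary for Pfaffian ensembles (see, e.g., Ref.~\cite{vdL}), we use fermionic notation. Introduce anticommuting symbols $\chi(x)$, $\chi'(x)$, $\eta(x)$ with the contractions
\[
\br{\chi(x)\chi(y)}=H(x,y),\qquad \br{\eta(x)\eta(y)}=\eps(x-y),\qquad \br{\chi(x)\eta(y)}=0 .
\]
Contractions of $\chi'$ are obtained by differentiation. The bracket of a product of symbols is \emph{defined} by Wick's rule: $\br{u_1\cdots u_{2p}}=\Pf[\br{u_iu_j}]$, and odd products give zero. Integrals and series are always taken after the bracket has been evaluated.

By Hadamard's inequality, a Pfaffian of order $2p$ with entries bounded by $C$ is at most $(2p)^{p/2}C^p$ in modulus. Hence Eq.~\eqref{J} converges absolutely, and so does $\br{\Phi\, e^{T}}$ when $\Phi$ is a polynomial in the symbols and $T$ is an integral of products of two symbols over a compact set. The same bound permits termwise differentiation, and integration by parts in the argument of $\chi$. We write $\chi_j=\chi(a_j)$ and
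\begin{equation}
\br{\Phi}_\lambda=\br{\Phi\,e^S},\qquad S=-\frac12\int\lambda(x)\chi(x)\chi'(x)\,dx .
\end{equation}

The first lemma expresses both symmetry classes through this one average. Its integration by parts is a fermionic version of the step that produces the endpoint terms in Ref.~\cite{TW96}.

\begin{lemma}\label{rep}
Put $\omega=\exp\bigl(\frac12\sum_{j<l}\delta_j\delta_l\chi_j\chi_l\bigr)$ and $\zeta_i=\sigma(t_i)\chi(t_i)-\sum_j\delta_j\eps(t_i-a_j)\chi_j$. Then
\begin{align}
J_k(t;\sigma)&=\Bigl\langle\omega\prod_{i=1}^k\bigl(\zeta_i+\eta(t_i)\bigr)\chi'(t_i)\Bigr\rangle_\lambda&&(\beta=1),\label{rep1}\\
J_k(t;\sigma)&=2^{-k}\Bigl\langle\prod_{i=1}^k\chi(t_i)\chi'(t_i)\Bigr\rangle_\lambda&&(\beta=4).\label{rep4}
\end{align}
\end{lemma}

\begin{proof}
For $\beta=4$ we have $\rho_p=\br{\prod_i\frac12\chi(x_i)\chi'(x_i)}$, and summing Eq.~\eqref{J} gives Eq.~\eqref{rep4}. For $\beta=1$ we have $\rho_p=\br{\prod_i(\chi+\eta)(x_i)\chi'(x_i)}$. With $h=\sigma-1$ this gives
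\[
J_k=\Bigl\langle\prod_{i}(\chi+\eta)(t_i)\chi'(t_i)\;\exp\Bigl(\int h\chi\chi'+\int h\eta\chi'\Bigr)\Bigr\rangle .
\]
Define
\[
\vartheta(x)=\int\eps(x-y)h(y)\chi'(y)\,dy=h(x)\chi(x)-\sum_j\delta_j\eps(x-a_j)\chi_j .
\]
The second form follows by integration by parts, with $h(a_j)$ read as the mean of the one-sided limits.

We now contract the $\eta$'s of the exponent, order by order in $h$. Their contractions with $\eta(t_i)$ replace it by $\eta(t_i)+\vartheta(t_i)$, and $\chi(t_i)+\vartheta(t_i)=\zeta_i$. Their contractions with each other replace $\int h\eta\chi'$ by
\[
-\frac12\iint\eps(x-y)h(x)h(y)\chi'(x)\chi'(y)\,dx\,dy=\frac12\int\vartheta h\chi'
=\frac12\int h^2\chi\chi'+\frac12\sum_j\delta_j\chi_j\vartheta(a_j).
\]
Since $\chi_j^2=0$, the last term equals $\frac12\sum_{j<l}\delta_j\delta_l\chi_j\chi_l$. Finally $h+\frac12h^2=-\frac12\lambda$, which gives Eq.~\eqref{rep1}.
\end{proof}

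We also need a standard fact, which underlies the Pfaffian formulas of Refs.~\cite{Rains,Soshnikov}.

\begin{lemma}\label{wick}
If $T$ is quadratic in the symbols as above and $\br{e^T}\neq0$, then $\Phi\mapsto\br{\Phi e^T}/\br{e^T}$ obeys Wick's rule.
\end{lemma}

\begin{proof}
The functional $L(\Phi)=\br{\Phi e^{zT}}/\br{e^{zT}}$ satisfies $\partial_zL(\Phi)=L(\Phi T)-L(\Phi)L(T)$. This equation fixes its Taylor series from its value at $z=0$. Let $\tilde L$ be the functional that obeys Wick's rule, agrees with $L$ at $z=0$, and solves this equation as a formal power series for all products $\Phi$ of two symbols. For a general monomial $\Phi$, the difference $\tilde L(\Phi T)-\tilde L(\Phi)\tilde L(T)$ is the sum over the pairings that join both symbols of $T$ to $\Phi$. By the Leibniz rule this sum is $\partial_z\tilde L(\Phi)$. Thus $L=\tilde L$, and the Wick identities for $L$ continue analytically to $z=1$.
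\end{proof}

\section{Applicability of the Tracy--Widom method for $\beta=1,4$}

\subsection{Criteria and their inheritance}

Consider a symmetric scalar kernel
\begin{equation}
K(x,y)=\frac{\Psi(x)^t\,\Omega\,\Psi(y)}{x-y},\qquad \Psi'=M\Psi,\qquad M^t\Omega+\Omega M=0 .
\label{C1}
\end{equation}
Here $\Psi$ is a vector of $d$ functions, $\Omega$ is a constant antisymmetric matrix, and the connection $M(x)$ is a rational matrix without poles in $X$. For $d=2$ and $\Omega=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ the last condition reads $\operatorname{tr}M=0$, and these are the TW criteria.

Let $\mathcal R$ be the space of linear combinations of the components of $\Psi$ whose coefficients are rational functions without poles in $X$. It is closed under differentiation. We say that $\K_\beta$ is of \emph{Widom type} on $X$, with $r$ extra terms, if
\begin{equation}
\partial_yH(x,y)=K(x,y)+\sum_{\alpha=1}^rG_\alpha(x)f_\alpha(y),\qquad f_\alpha\in\mathcal R,\quad g_\alpha:=G_\alpha'\in\mathcal R .
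\label{C2}
\end{equation}
The definition also makes sense when $X$ is a union of open intervals.

The name comes from Widom's theorem \cite[Theorem 2]{Widom}. Let $w$ be a weight with $w'/w$ rational on its support, and let $N$ be even. Assume that the functions $x^jw^{1/2}$, $0\le j<N$, are absolutely continuous on $\mathbb R$ and integrable together with their derivatives. Consider the orthogonal ensemble of $N$ particles with weight $w^{1/2}$, or the symplectic ensemble of $N/2$ particles with weight $w$. Widom's theorem gives Eq.~\eqref{C2} on every interval of the support that is free of poles of $w'/w$, with $K$ the $N$th Christoffel--Darboux kernel of $w$ and with $r$ bounded independently of $N$. The limiting sine kernels have $r=0$. The Airy kernels have $r=1$ with $f,g\propto\Ai$ \cite{TW05}. The Bessel kernels have $r=1$ with $f,g$ multiples of $J_{\nu\pm1}(\sqrt x)/\sqrt x$ \cite{DGKV}.

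Suppose that $\rho_k(t_1,\dots,t_k)\ne0$. Conditioning on particles at these loci replaces $\K_\beta$ by the Schur complement \cite{FKN}
\[
\tilde\K_\beta(x,y)=\K_\beta(x,y)-\sum_{i,j}\K_\beta(x,t_i)\,(\mathbf C^{-1})_{ij}\,\K_\beta(t_j,y),\qquad \mathbf C=[\K_\beta(t_i,t_j)]_{i,j=1}^k .
\]
The counterpart of Nishigaki's theorem reads as follows.

\begin{theorem}\label{inherit}
Let $\beta=1$ or $4$ and $\rho_k(t_1,\dots,t_k)\ne0$. If $\K_\beta$ is of Widom type on $X$ with $r$ extra terms, then $\tilde\K_\beta$ is of Widom type on $X\setminus\{t_1,\dots,t_k\}$, with the same scalar kernel $K$ and at most $r+2k$ extra terms.
\end{theorem}

\begin{proof}
Let $e_{2i-1}(x),e_{2i}(x)$ be the entries of the first row of $\K_\beta(x,t_i)$. For $x\neq t_i$ the second row is the derivative of the first, and $\K_\beta(t_j,y)=-\K_\beta(y,t_j)^t$. Hence $\tilde\K_\beta$ has the form \eqref{Kbeta} with
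\[
\tilde H(x,y)=H(x,y)+\sum_{p,q=1}^{2k}c_{pq}\,e_p(x)e_q(y),
\]
where $c$ is a multiple of $\mathbf C^{-1}$ and so is antisymmetric. It remains to check that $e_p'\in\mathcal R$ on the punctured interval. By Eq.~\eqref{C2} these derivatives are multiples of
\[
K(x,t_i)+\sum_\alpha f_\alpha(x)G_\alpha(t_i)\qquad\text{and}\qquad\partial_xK(x,t_i)+\sum_\alpha g_\alpha(x)f_\alpha(t_i).
\]
Both belong to $\mathcal R$ by Eq.~\eqref{C1}.
\end{proof}

The scalar kernel need not be transformed. This suggests that the nonlinear equations should not depend on the loci at all. We prove this directly from Lemma~\ref{rep}, with $X$ again an interval.

\subsection{The scalar system}

Assume $\Det(\I-K\lambda)\ne0$. Let $R(x,y)$ be the kernel of $(\I-K\lambda)^{-1}K$, which is smooth and symmetric on $X^2$. For a function $f$ put
\[
\hat f=(\I-K\lambda)^{-1}f=f+R\lambda f .
\]
We write $Q=\hat\Psi$, $Q_j=Q(a_j)$, $R_{jl}=R(a_j,a_l)$ and $\partial_j=\partial/\partial a_j$. The values of $\sigma$ are held fixed when the marked points move.

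Let $m(x)$ be the least common denominator of the entries of $M$ and of the rational coefficients of all $f_\alpha,g_\alpha$. Let $\ell$ bound the degrees of $m$ and of the corresponding numerators, and define
\[
U_i=\int\lambda(y)\frac{y^i}{m(y)}\,Q(y)\Psi(y)^t\,dy\qquad(0\le i<\ell).
\]
By a \emph{TW polynomial} we mean a polynomial in the entries of the $Q_j$ and $U_i$ whose coefficients are rational functions of the marked points. The next lemma is essentially the theorem of Ref.~\cite{TW94}. We include a proof because we need it with the loci and with the functions $\hat f_\alpha,\hat g_\alpha$.

\begin{lemma}\label{scalar}
There is a matrix $\mathcal M(x)$, polynomial in the $U_i$ and rational in $x$ without poles in $X$, such that
\begin{equation}
\begin{gathered}
\partial_lQ_j=-\kappa_lR_{jl}Q_l\quad(l\ne j),\qquad
\partial_jQ_j=\mathcal M(a_j)Q_j+\sum_{l\ne j}\kappa_lR_{jl}Q_l,\\
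R_{jl}=\frac{Q_j^t\Omega Q_l}{a_j-a_l}\quad(l\neq j),\qquad R_{jj}=(\partial_jQ_j)^t\Omega Q_j,\\
\partial_jU_i=-\kappa_jQ_j\,\widehat{(x^i\Psi/m)}(a_j)^t,\qquad \partial_j\log\Det(\I-K\lambda)=\kappa_jR_{jj}.
\end{gathered}
\label{TW}
\end{equation}
All right-hand sides are TW polynomials. So are $\hat f_\alpha(a_j)$, $\hat g_\alpha(a_j)$ and $(\partial_yR)(t_i,t_j)$ for $i\neq j$.
\end{lemma}

\begin{proof}
The identity $[x,R]=(\I-K\lambda)^{-1}[x,K](\I-\lambda K)^{-1}$ gives $R(x,y)=Q(x)^t\Omega Q(y)/(x-y)$, as in Ref.~\cite{IIKS}. Since $\partial_j\lambda=-\kappa_j\delta(\cdot-a_j)$, we have at fixed $x$
\[
\partial_j\hat f(x)=-\kappa_jR(x,a_j)\hat f(a_j),\qquad
\partial_j\int\lambda\hat fg=-\kappa_j\hat f(a_j)\hat g(a_j),
\]
as well as the stated formula for $\partial_j\log\Det$.

Let $c=p/m$ with $\deg p\le\ell$. The divided difference $c[x,y]=(c(x)-c(y))/(x-y)$ is a linear combination of the functions $x^iy^{i'}/(m(x)m(y))$ with $i,i'<\ell$. The formula for $R$ gives
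\begin{equation}
\widehat{c\Psi}(x)^t=c(x)Q(x)^t-Q(x)^t\Omega\int\lambda(y)\,c[x,y]\,Q(y)\Psi(y)^t\,dy ,
\label{hat}
\end{equation}
and the integral is linear in the $U_i$. This proves the claims about $\hat f_\alpha$, $\hat g_\alpha$ and $\partial_jU_i$.

Next, Eq.~\eqref{C1} implies $(\partial_x+\partial_y)K=-\Psi(y)^t\Omega M[x,y]\Psi(x)$. Differentiating $Q=\Psi+K\lambda Q$ and integrating by parts, we find
\[
(\I-K\lambda)Q'(x)=\Bigl(M(x)-\int\lambda(y)Q(y)\Psi(y)^t\Omega M[x,y]\,dy\Bigr)\Psi(x)+\sum_l\kappa_lK(x,a_l)Q_l .
\]
The matrix in parentheses has entries of the form $p/m$ with $\deg p\le \ell$, and it is affine in the $U_i$. By Eq.~\eqref{hat},
\[
Q'(x)=\mathcal M(x)Q(x)+\sum_l\kappa_lR(x,a_l)Q_l
\]
with $\mathcal M$ as stated. In the total derivative $\partial_jQ_j$, the term $l=j$ cancels against the variation of $Q$ at fixed $x$. The same term drops out of $R_{jj}=Q'(a_j)^t\Omega Q_j$ because $Q_j^t\Omega Q_j=0$. At a locus the jump of $\lambda$ is zero, so $Q'(t_j)$ is a TW polynomial, and hence so is $(\partial_yR)(t_i,t_j)$.
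\end{proof}

The $U_i$ and the $Q_j$ with $\kappa_j\ne0$ form a closed subsystem, which is the TW system of the unconditioned kernel $K$. Given its solution, each $Q(t_i)$ satisfies linear equations.

\subsection{The linear system}

Add anticommuting symbols $\xi_1,\dots,\xi_r$ with
\[
\br{\xi_\alpha\chi(y)}=G_\alpha(y),\qquad \br{\xi_\alpha\xi_{\alpha'}}=\br{\xi_\alpha\eta(y)}=0 .
\]
Let $\Lambda$ be the exterior algebra generated by $\chi_1,\dots,\chi_n,\xi_1,\dots,\xi_r$. Our unknown is the linear functional
\[
\Theta(O)=\br{O}_\lambda\qquad(O\in\Lambda),
\]
which is a finite collection of functions of the marked points. Using left derivatives, define operators on $\Lambda$ by
\begin{equation}
\gamma_j=\frac{\kappa_j}2\chi_j-\frac{\partial}{\partial\chi_j},\qquad
\Gamma(x)=\sum_{l=1}^nR(x,a_l)\gamma_l-\sum_{\alpha=1}^r\Bigl(\hat f_\alpha(x)\,\xi_\alpha+\hat g_\alpha(x)\frac{\partial}{\partial\xi_\alpha}\Bigr).
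\label{Gamma}
\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
Let $\beta=1$ or $4$, and let $\K_\beta$ be of Widom type on the interval $X$. On the set of $a_1<\dots<a_n$ in $X$ where $\Det(\I-K\lambda)\neq0$, the following statements hold for every $k\ge0$.
\begin{enumerate}
\item[(a)] The functional $\Theta$ satisfies the linear system
\begin{equation}
\partial_j\Theta(O)=-\Theta\bigl(\Gamma(a_j)\gamma_jO\bigr)\qquad(O\in\Lambda,\ 1\le j\le n).
\label{linear}
\end{equation}
Its coefficients are TW polynomials, so Eqs.~\eqref{TW} and \eqref{linear} form a closed system.
\item[(b)] $J_k(t;\sigma)=\Theta(O_\beta)$ for an element $O_\beta\in\Lambda$ whose coefficients are TW polynomials. This element is obtained from Lemma~\ref{rep} by the finite recursion \eqref{rec} below.
\item[(c)] Take a smooth path in this set that issues from a configuration where all intervals with $\lambda\ne0$ have shrunk to points. Along it, $\Theta$ is the unique solution of Eq.~\eqref{linear} with initial value $\Theta(O)=\br{O}$.
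\item[(d)] If $\beta=1$ and $\sigma(t_i)=0$ for all $i$, then $O_1$ does not involve the generators $\chi(t_i)$. Only the system \eqref{linear} for $k=0$ is then needed.
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is that $\chi'(x)$ can be eliminated from every average. Put $\pi(x)=\chi'(x)+\sum_\alpha f_\alpha(x)\xi_\alpha$. By Eq.~\eqref{C2} and antisymmetry, $\partial_xH(x,y)=-K(x,y)-\sum_\alpha f_\alpha(x)G_\alpha(y)$. Therefore
\[
\br{\pi(x)\chi(y)}=-K(x,y),\qquad\br{\pi(x)\xi_\alpha}=-g_\alpha(x).
\]
Let $d_x$ be the antiderivation with
\[
d_x\chi(y)=K(x,y),\qquad d_x\chi'(y)=\partial_yK(x,y),\qquad d_x\xi_\alpha=g_\alpha(x).
\]
Expanding a Pfaffian along its first row gives $\br{\pi(x)\Phi}=-\br{d_x\Phi}$ for every polynomial $\Phi$ in the symbols $\chi,\chi',\xi$. We apply this to each term of $e^S\Phi$ and obtain
\[
\br{\pi(x)\Phi}_\lambda=-\br{(d_xS)\Phi+d_x\Phi}_\lambda .
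\]
An integration by parts shows that
\begin{align*}
d_xS&=-\frac12\int\lambda(y)\bigl(K(x,y)\chi'(y)-\partial_yK(x,y)\chi(y)\bigr)dy\\
&=-\int K(x,y)\lambda(y)\chi'(y)\,dy-\frac12\sum_l\kappa_lK(x,a_l)\chi_l .
\end{align*}
Thus the continuous function $F(x)=\br{\chi'(x)\Phi}_\lambda$ solves the scalar integral equation
\[
\bigl((\I-K\lambda)F\bigr)(x)=\Bigl\langle\Bigl(\frac12\sum_l\kappa_lK(x,a_l)\chi_l-\sum_\alpha f_\alpha(x)\xi_\alpha-d_x\Bigr)\Phi\Bigr\rangle_\lambda .
\]
The right-hand side is a finite linear combination of the functions $K(x,y)$, $\partial_yK(x,y)$, $f_\alpha(x)$ and $g_\alpha(x)$, with coefficients independent of $x$. Inverting $\I-K\lambda$ gives
\begin{equation}
\br{\chi'(x)\Phi}_\lambda=\Bigl\langle\Bigl(\frac12\sum_l\kappa_lR(x,a_l)\chi_l-\sum_\alpha\hat f_\alpha(x)\xi_\alpha-\hat d_x\Bigr)\Phi\Bigr\rangle_\lambda ,
\label{ward}
\end{equation}
where $\hat d_x$ is defined like $d_x$, with $R$ and $\hat g_\alpha$ in place of $K$ and $g_\alpha$. For $\Phi=O\in\Lambda$ this reads
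\begin{equation}
\br{\chi'(x)O}_\lambda=\Theta(\Gamma(x)O).
\label{ward0}
\end{equation}

(a) The point $a_j$ enters $\Theta(O)$ through $S$ and through $\chi_j$. We have $\partial_jS=\frac12\kappa_j\chi_j\chi'(a_j)$ and $\partial_jO=\chi'(a_j)\,\partial O/\partial\chi_j$. Hence $\partial_j\Theta(O)=-\br{\chi'(a_j)\gamma_jO}_\lambda$, and Eq.~\eqref{ward0} turns this into Eq.~\eqref{linear}. The coefficients are TW polynomials by Lemma~\ref{scalar}.

(b) Put $W(x_1,\dots,x_p;O)=\br{\chi'(x_1)\cdots\chi'(x_p)O}_\lambda$, so that $W=\Theta(O)$ for $p=0$. The contractions of the $\eta(t_i)$ are constants. Once they are carried out, both formulas of Lemma~\ref{rep} take the form $W(t_1,\dots,t_k;O)$, where $O\in\Lambda$ has constant coefficients. Equation~\eqref{ward} gives
\begin{equation}
\begin{split}
W(x_1,\dots,x_p;O)={}&(-1)^{p-1}W(x_2,\dots,x_p;\Gamma(x_1)O)\\
&-\sum_{i=2}^p(-1)^i(\partial_yR)(x_1,x_i)\,W(x_2,\dots,x_{i-1},x_{i+1},\dots,x_p;O).
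\end{split}
\label{rec}
\end{equation}
This removes all factors $\chi'$ in at most $k$ steps. The resulting coefficients are TW polynomials by Lemma~\ref{scalar}.

(c) As the intervals shrink, $\lambda\to0$ in $L^1$. Then $\Theta(O)\to\br O$, and $R,\hat f_\alpha,\hat g_\alpha$ tend to $K,f_\alpha,g_\alpha$ locally uniformly. Along the path, Eq.~\eqref{linear} is therefore a linear ordinary differential equation whose coefficients are continuous up to the initial point.

(d) If $\sigma(t_i)=0$ for all $i$, no generator $\chi(t_i)$ occurs in $\omega$ or in any $\zeta_j$. The operators $\gamma_j$ and $\Gamma(x)$ do not create these generators, because $\lambda$ does not jump at a locus.
\end{proof}

We add three comments.
\begin{itemize}
\item Equations \eqref{linear}--\eqref{rec} use only the identity in Eq.~\eqref{C2}, with $K$ smooth and symmetric and $G_\alpha,f_\alpha$ smooth. Rationality is needed only in Lemma~\ref{scalar}.
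\item The $\gamma_j$ anticommute and satisfy $\gamma_j^2=-\kappa_j/2$. The term $l=j$ in Eq.~\eqref{linear} therefore produces a factor $\Det(\I-K\lambda)^{1/2}$, and the remaining terms are bilinear in Clifford generators. Thus $\Theta$ behaves as a spinor. Where $\Theta(1)\neq0$, Lemma~\ref{wick} expresses all its components through $\Theta(1)$ and the $\binom{n+r}2$ components of degree two. The number of unknowns then grows only quadratically with $n$. Related fermionic structures appear in conformal field theory at $c=-2$ \cite{BGS}.
\item For $\beta=2$ and $\lambda=1-\sigma$ one has $J_k=\Det(\I-K\lambda)\det[R(t_i,t_j)]$ (see Refs.~\cite{BS,CGRT}), and Lemma~\ref{scalar} alone suffices. So one nonlinear system serves all $k$ and all three values of $\beta$. In Ref.~\cite{N21} the nonlinear system grows with each conditioned particle.
\end{itemize}

\section{Applications to random matrix theory}

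In this section $I=(a,b)$ is one interval containing the loci, and $\sigma=1-1_I$. Then $\lambda=1_I$ for both values of $\beta$. We write $E_\beta$ for the gap probability of $I$, so that $E_2=\Det(\I-K1_I)$. This determinant is positive for the kernels considered below.

\subsection{J\'anossy density for the sine kernel}

In the bulk of the GOE and the GSE one has \cite{Mehta,TW96}
\[
K(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)},\qquad H(x,y)=\int_x^yK(x,z)\,dz,\qquad r=0 .
\]
In this normalization the mean spacing is $1$ for $\beta=1$ and $2$ for $\beta=4$. We may take $\Psi=\pi^{-1/2}(\sin\pi x,\cos\pi x)^t$. Then Eq.~\eqref{TW} holds with $\mathcal M=M=\pi\Omega$, and no $U_i$ is needed. Put
\begin{equation}
\begin{gathered}
R_a(x)=R(x,a),\qquad R_b(x)=R(x,b),\qquad R_\pm=R_b\pm R_a,\\
\mu=\int_a^bR_b(s)\big|_{I=(s,b)}\,ds,\qquad \tau=\tanh\frac\mu2 .
\end{gathered}
\label{notation}
\end{equation}
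Define kernels $D$ and $B$ by $B(x,x)=0$ and
\begin{align}
D(x,y)&=-\partial_yR(x,y)-\tfrac12R_-(x)R_+(y),\label{D}\\
\partial_yB(x,y)&=R(x,y)-\tfrac12R_a(y)\int_a^x(R_a-\tau R_b)-\tfrac12R_b(y)\int_x^b(R_b-\tau R_a).\label{B}
\end{align}
The proof below shows that both are antisymmetric.

\begin{theorem}\label{sine}
For the sine kernels and $a\le t_1<\dots<t_k\le b$,
\begin{align}
J_k(t;I)&=2^{-\lceil k/2\rceil}\sqrt{E_2}\;e^{-\mu/2}\,\Pf\mathbf D&&(\beta=1),\label{J1}\\
J_k(t;I)&=2^{-k}\sqrt{E_2}\,\cosh\frac\mu2\;\Pf\left[\begin{pmatrix}B&\partial_yB\\ \partial_xB&\partial_x\partial_yB\end{pmatrix}(t_i,t_j)\right]_{i,j=1}^k&&(\beta=4).\label{J4}
\end{align}
For even $k$, $\mathbf D=[D(t_i,t_j)]_{i,j=1}^k$. For odd $k$ this matrix is bordered antisymmetrically by a first row $(0,R_+(t_1),\dots,R_+(t_k))$.
\end{theorem}

\begin{proof}
By continuity we may assume that the loci are interior points. Write $u=\chi(a)$ and $v=\chi(b)$. On the algebra generated by $u$ and $v$,
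\begin{equation}
\Gamma(x)=R_a(x)\gamma_a+R_b(x)\gamma_b,\qquad\gamma_a=\tfrac12u-\partial_u,\qquad\gamma_b=-\tfrac12v-\partial_v .
\label{two}
\end{equation}
Hence $\Gamma u=-R_a+\frac12R_b\,uv$ and $\Gamma v=\frac12R_a\,uv-R_b$. For $T_\pm=\Theta(1\pm\frac12uv)$, Eq.~\eqref{linear} becomes
\[
\partial_aT_\pm=\tfrac12\bigl(R(a,a)\mp R_b(a)\bigr)T_\pm .
\]
Since $T_\pm\to1$ as $a\to b$, we get $T_\pm=\sqrt{E_2}\,e^{\pm\mu/2}$. Here $\omega=1-\frac12uv$, so we recover the classical formulas \cite{Mehta,TW96}
\[
E_1=\Theta(\omega)=\sqrt{E_2}\,e^{-\mu/2},\qquad E_4=\Theta(1)=\sqrt{E_2}\cosh\frac\mu2 ,
\]
together with $\Theta(uv)=2\tau E_4$.

Let $\beta=4$. Equation~\eqref{ward0} gives
\[
\partial_x\br{u\chi(x)}_\lambda=E_4(R_a-\tau R_b)(x),\qquad \partial_x\br{v\chi(x)}_\lambda=E_4(R_b-\tau R_a)(x).
\]
These two averages vanish at $x=a$ and at $x=b$, respectively. Equation~\eqref{ward} gives
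\[
\partial_y\br{\chi(x)\chi(y)}_\lambda=E_4R(x,y)-\tfrac12R_a(y)\br{u\chi(x)}_\lambda+\tfrac12R_b(y)\br{v\chi(x)}_\lambda .
\]
Hence $\br{\chi(x)\chi(y)}_\lambda=E_4B(x,y)$. Now Eq.~\eqref{J4} follows from Eq.~\eqref{rep4} and Lemma~\ref{wick}.

Let $\beta=1$. Every $\zeta_i$ equals $\zeta=\frac12(u+v)$, and $\omega\zeta=\zeta$. From Eq.~\eqref{two},
\[
\Gamma(x)\omega=-R_-(x)\zeta,\qquad\Gamma(x)\zeta=-\tfrac12R_+(x)\omega .
\]
Equations \eqref{ward0} and \eqref{rec} therefore give
\begin{equation}
\br{\omega\zeta\chi'(x)}_\lambda=\tfrac12E_1R_+(x),\qquad\br{\omega\chi'(x)\chi'(y)}_\lambda=E_1D(x,y).
\label{twopoint}
\end{equation}
The product in Eq.~\eqref{rep1} can be reordered as
\[
(\zeta+\eta(t_k))\cdots(\zeta+\eta(t_1))\,\chi'(t_1)\cdots\chi'(t_k).
\]
In this order every contraction of two $\eta$'s is $\frac12$, so a product of $2p$ of them contributes $2^{-p}$. Since $\zeta^2=0$, the first $k$ factors reduce to $2^{-k/2}$ for even $k$. For odd $k$ they reduce to $2^{-(k-1)/2}\zeta\sum_{i=1}^k(-1)^{i-1}=2^{-(k-1)/2}\zeta$. Lemma~\ref{wick} with $e^T=\omega e^S$, together with Eq.~\eqref{twopoint}, now gives Eq.~\eqref{J1}.
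\end{proof}

For $a=t_1$ and $b=t_k$, the quantity $J_k/\rho_1$ is the joint density of $k-1$ consecutive spacings. Theorem~\ref{sine} gives it for all $k$ and for both ensembles.

We now derive Eq.~\eqref{PGOE}. Reflection symmetry gives $R_\pm(a)=\pm R_\pm(b)$, and so
\[
D(a,y)-D(b,y)=R_-'(y)+R_-(b)R_+(y).
\]
For the three loci $a,t,b$ we obtain
\begin{align*}
\Pf\mathbf D&=R_+(b)\bigl[D(a,t)-D(b,t)\bigr]-R_+(t)\bigl[D(a,b)-D(b,b)\bigr]\\
&=R_+(b)R_-'(t)-R_+(t)R_-'(b),
\end{align*}
which proves Eq.~\eqref{PGOE}. For small spacings this formula gives $P^{\rm GOE}(s_1,s_2)\simeq\frac{\pi^4}{45}s_1s_2(s_1+s_2)$, in agreement with the short-distance behavior of $\rho_3$. For the GSE the joint density is $P^{\rm GSE}(t-a,b-t)=2J_3(a,t,b;I)$, with $J_3$ given by Eq.~\eqref{J4}. In both cases the ratio $\varrho=s_1/s_2$ has the density $\int_0^\infty sP(\varrho s,s)\,ds$.

\subsection{J\'anossy density for the Airy and Bessel kernels}

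The soft- and hard-edge kernels \cite{TW05,FNH,Forrester} can be written in one form:
\begin{equation}
\begin{gathered}
K(x,y)=\int_0^\infty f(x+z)f(y+z)\,dz,\qquad \partial_yH(x,y)=K(x,y)+G(x)f(y),\\
G(x)=\frac12-\frac12\int_x^\infty f\quad(\beta=1),\qquad G(x)=-\frac12\int_x^\infty f\quad(\beta=4).
\end{gathered}
\label{edge}
\end{equation}
At the soft edge $f=\Ai$. At the hard edge the scaled eigenvalue is $e^{-x}$, and $f(x)=\frac12e^{-x/2}J_\nu(e^{-x/2})$ with $\nu>-1$. The weight there has exponent $(\nu-1)/2$ at the origin for $\beta=1$, and $\nu+1$ for $\beta=4$. Up to this change of variable, $K$ is the Airy or the Bessel kernel, and $R$ and $\hat f$ are the usual functions of its TW system.

\begin{theorem}\label{edgethm}
For the kernels \eqref{edge}, $I=(a,\infty)$ and $a\le t_1<\dots<t_k$, Eqs.~\eqref{J1} and \eqref{J4} hold with $b=\infty$ and with $R_b$ replaced by $\hat f$ in Eqs.~\eqref{notation}--\eqref{B}.
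\end{theorem}

\begin{proof}
The function $f$ and its derivatives decay at least exponentially at $+\infty$. Hence $G$ and $H$ extend continuously to $[a,\infty]$ and $[a,\infty]^2$, and each differentiation of $H$ brings exponential decay in the differentiated variable. After these factors are extracted, Hadamard's bound allows us to let $b\to\infty$ in all averages, with $\chi(\infty)$ as an admissible symbol. Since $R(x,b)\to0$, Eqs.~\eqref{linear}--\eqref{rec} persist without the term $\gamma_b$. As $g=f/2$, on elements that do not involve the loci we have
\[
\Gamma(x)=R_a(x)\gamma_a-\hat f(x)\bigl(\xi+\tfrac12\partial_\xi\bigr).
\]

Let $\beta=4$ and put $v=2\xi$. Then $\Gamma$ has exactly the form \eqref{two} with $R_b=\hat f$. All contractions of $\chi(x)$ vanish as $x\to\infty$. Hence $T_\pm\to1$ as $a\to\infty$, and $\br{v\chi(x)}_\lambda\to0$ as $x\to\infty$. The proof of Eq.~\eqref{J4} thus applies unchanged.

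Let $\beta=1$. Now $\omega=1-\frac12u\chi(\infty)$ and $\zeta=\frac12(u+\chi(\infty))$. We have $\gamma_a\omega=\zeta$ and $\gamma_a\zeta=-\frac12\omega$, so that
\[
\Gamma\omega=R_a\zeta-\hat f\,\xi\omega,\qquad
\Gamma\zeta=-\tfrac12R_a\omega-\hat f\,\xi\zeta,\qquad
\Gamma(\xi\omega)=-R_a\,\xi\zeta-\tfrac12\hat f\,\omega .
\]
By Eq.~\eqref{linear}, the functions $Y_\pm=\Theta(\omega\pm2\xi\zeta)$ satisfy
\[
\partial_aY_\pm=\tfrac12\bigl(R(a,a)\pm\hat f(a)\bigr)Y_\pm .
\]
The coefficients are integrable at $+\infty$. Since $G(\infty)=\frac12$, we have $Y_+\to2$ and $Y_-\to0$ there. It follows that $Y_-=0$ and
\[
E_1=\Theta(\omega)=2\Theta(\xi\zeta)=\sqrt{E_2}\,e^{-\mu/2}.
\]
Consequently $\Theta(\Gamma(y)\zeta)=\Theta(\Gamma(y)\xi\omega)=-\frac12E_1R_+(y)$. Inserting this in Eqs.~\eqref{ward0} and \eqref{rec} gives Eq.~\eqref{twopoint}. The rest of the proof of Eq.~\eqref{J1} is unchanged.
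\end{proof}

At $a=t_1$, Theorem~\ref{edgethm} gives the joint density of the $k$ largest eigenvalues at the soft edge. At the hard edge it gives that of the $k$ smallest, in the logarithmic variable. For the Airy kernel, $\hat f(a)$ is the Hastings--McLeod solution of Painlev\'e II, and the case $k=0$ reproduces the distributions of Ref.~\cite{TW96}. The case $k=2$ is the $\beta=1,4$ counterpart of the two examples in Ref.~\cite{N21}.

\section{Conclusion and perspectives}

We have shown that the TW method for J\'anossy densities extends from scalar kernels to quaternion kernels of Widom type. The reason is the identity \eqref{ward}: inside an average, the scalar resolvent expresses $\chi'(x)$ through finitely many generators. This yields the linear system \eqref{linear}, which we have solved for one interval in the bulk and at both edges.

The method needs no skew-orthogonal polynomials, and it treats finite $N$, scaling limits, several intervals and any number of loci in the same way. It also has limits. Theorem~\ref{main} concerns compact intervals, and we have passed to unbounded intervals or singular endpoints only for the kernels \eqref{edge}. The solution of the nonlinear system \eqref{TW} is singled out by its definition through the resolvent; our uniqueness statement covers only the linear part. We do not claim that the linear system can be solved by quadratures for several intervals.

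We close with two possible extensions.
\begin{itemize}
\item Equations \eqref{PGOE} and \eqref{J4} can be evaluated by integrating Eq.~\eqref{TW} numerically, as was done for the GUE in Ref.~\cite{N24}. This would give reference values for the spacing ratio of the GOE and the GSE. Theorem~\ref{main} at finite $N$ may also help to explain the cancellation of finite-size corrections observed numerically for the circular symplectic ensemble \cite{N26}.
\item The kernels of ensembles that interpolate between symmetry classes, also mentioned in Ref.~\cite{N21}, are not covered by our criteria. We do not know whether an identity like Eq.~\eqref{ward} holds for them.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Mehta} M.~L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier, 2004).
\bibitem{Forrester} P.~J. Forrester, \emph{Log-Gases and Random Matrices} (Princeton University Press, 2010).
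\bibitem{TW94} C.~A. Tracy and H. Widom, Fredholm determinants, differential equations and matrix models, Commun. Math. Phys. \textbf{163}, 33 (1994).
\bibitem{N21} S.~M. Nishigaki, Tracy--Widom method for J\'anossy density and joint distribution of extremal eigenvalues of random matrices, Prog. Theor. Exp. Phys. \textbf{2021}, 113A01, arXiv:2109.00790.
\bibitem{N24} S.~M. Nishigaki, Distributions of consecutive level spacings of Gaussian unitary ensemble and their ratio: ab initio derivation, Prog. Theor. Exp. Phys. \textbf{2024}, 081A01.
\bibitem{N26} S.~M. Nishigaki, Distribution of the ratio of the two smallest eigenphases of the Jacobi unitary ensemble, arXiv:2611.34553.
\bibitem{CG} T. Claeys and G. Glesner, Determinantal point processes conditioned on randomly incomplete configurations, arXiv:2112.10642.
\bibitem{CGRT} T. Claeys, G. Glesner, G. Ruzza and S. Tarricone, J\'anossy densities and Darboux transformations for the Stark and cylindrical KdV equations, arXiv:2303.09848.
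\bibitem{Rains} E.~M. Rains, Correlation functions for symmetrized increasing subsequences, arXiv:math/0006097.
\bibitem{Soshnikov} A. Soshnikov, Janossy densities II. Pfaffian ensembles, arXiv:math-ph/0301003.
\bibitem{FKN} H. Fuji, I. Kanamori and S.~M. Nishigaki, Janossy densities for chiral random matrix ensembles and their applications to two-color QCD, J. High Energy Phys. \textbf{08}, 053 (2019).
\bibitem{EJS} A. Edelman, S. Jeong and S. Schaub, Sampling Pfaffian point processes and the symplectic Arnoldi method, arXiv:2605.01202.
\bibitem{TW96} C.~A. Tracy and H. Widom, On orthogonal and symplectic matrix ensembles, Commun. Math. Phys. \textbf{177}, 727 (1996).
\bibitem{Dieng} M. Dieng, Distribution functions for edge eigenvalues in orthogonal and symplectic ensembles: Painlev\'e representations, arXiv:math/0411421.
\bibitem{BJ} T. Bothner and A. Jaconelli, On Fredholm Pfaffians and Riemann--Hilbert problems, arXiv:2511.23362.
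\bibitem{MPS} A. Mays, A. Ponsaing and G. Schehr, Tracy--Widom distributions for the Gaussian orthogonal and symplectic ensembles revisited: a skew-orthogonal polynomials approach, arXiv:2007.14597.
\bibitem{Atas} Y.~Y. Atas, E. Bogomolny, O. Giraud and G. Roux, The distribution of the ratio of consecutive level spacings in random matrix ensembles, arXiv:1212.5611.
\bibitem{Buijsman} W. Buijsman, Average weighted ratio of consecutive level spacings for infinite-dimensional orthogonal random matrices, arXiv:2508.14172.
\bibitem{Widom} H. Widom, On the relation between orthogonal, symplectic and unitary matrix ensembles, J. Stat. Phys. \textbf{94}, 347 (1999).
\bibitem{vdL} J. van de Leur, Matrix integrals and the geometry of spinors, J. Nonlinear Math. Phys. \textbf{8}, 288 (2001).
\bibitem{TW05} C.~A. Tracy and H. Widom, Matrix kernels for the Gaussian orthogonal and symplectic ensembles, Ann. Inst. Fourier \textbf{55}, 2197 (2005).
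\bibitem{DGKV} P. Deift, D. Gioev, T. Kriecherbauer and M. Vanlessen, Universality for orthogonal and symplectic Laguerre-type ensembles, J. Stat. Phys. \textbf{129}, 949 (2007).
\bibitem{IIKS} A.~R. Its, A.~G. Izergin, V.~E. Korepin and N.~A. Slavnov, Differential equations for quantum correlation functions, Int. J. Mod. Phys. B \textbf{4}, 1003 (1990).
\bibitem{BGS} M. Bershtein, A. Grigorev and A. Shchechkin, $(1,k)$ CFT and RH problem with the $c=-2$ case, arXiv:2607.18120.
\bibitem{BS} A. Borodin and A. Soshnikov, Janossy densities I. Determinantal ensembles, arXiv:math-ph/0212063.
\bibitem{FNH} P.~J. Forrester, T. Nagao and G. Honner, Correlations for the orthogonal-unitary and symplectic-unitary transitions at the hard and soft edges, Nucl. Phys. B \textbf{553}, 601 (1999).
\end{thebibliography}

\end{document}
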